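\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathrm{T}}
\newcommand{\diag}{\operatorname{blkdiag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ci}{^{\mathrm{CI}}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Linear Fusion of Multiple Estimates under Unknown Common Noise: A Sharp Factor 4/3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that estimation errors consist of one common noise and uncorrelated individual noises, and that only their total mean square error matrices are known. For two estimates, Ajgl and Straka found that this structure does not improve the best single bound of Covariance Intersection (CI). This paper treats any number $N$ of full-state or partial estimates. The ellipsoid of a fused bound has to contain the intersection of the individual ellipsoids. It is proved that this necessary condition becomes sufficient after the matrix is multiplied by $4/3$, and that the weight designed for independent errors attains all such bounds at once. No smaller factor works for all $N$ and all dimensions, whichever linear weight is used. In contrast to the case of two estimates, CI can be beaten: the supremum of the gain is $3/2$ for three estimates and is of order $\log N$ in general. A family of joint upper bounds that is tight in every direction is also given.
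\end{abstract}

\section{Introduction}
A mean square error matrix can be drawn as a centred ellipsoid, and the Loewner order of matrices then becomes inclusion. If the matrix is only known to belong to a set, a guarantee on the error is an ellipsoid that encloses all admissible ones. There is usually no least such ellipsoid. Consequently, two designers with different criteria usually prefer different bounds and different estimators.

Covariance Intersection (CI) \cite{Julier} provides such guarantees for the fusion of estimates with unknown correlation. Its ellipsoids contain the intersection of the individual ellipsoids, which is a necessary condition for any guarantee \cite{Chen}. For two estimates, every ellipsoid around the intersection contains a CI ellipsoid \cite{Kahan}. Thus CI is optimal, both for full-state estimates \cite{Reinhardt} and for partial ones \cite{Trumpf}. For more estimates, the optimality is lost \cite{Reinhardt}, \cite{AS18}.

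Partial knowledge of correlation can permit smaller bounds; a general optimisation framework is given in \cite{Forsling}. Extended Split CI \cite{Cros} exploits error components with \emph{known} second moments, such as a common noise of known covariance, and is proved optimal for two estimates. Inverse Covariance Intersection (ICI) \cite{Noack} assumes unknown common information. Its family of bounds is tight for two estimates \cite{AS19}, and a suboptimal family is available for multiple estimates \cite{AS20}.

The closest work is that of Ajgl and Straka \cite{AS24}, who introduced the dual assumption of a common noise with \emph{unknown} covariance. For two full-state estimates, they constructed joint bounds that are smaller than those of CI, but found that the best single fused bound stays the same. They also indicated the form of the assumption for multiple estimates, without analysing that case.

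The goal of this paper is to find what the common noise assumption yields for $N$ estimates. The bounds of \cite{AS24} are first extended to a family that is tight in every direction (Theorem~\ref{th:family}). The main result (Theorem~\ref{th:main}) concerns the weight that ignores the correlation. For every matrix $B$ that meets the necessary condition, this weight has the bound $\kappa_N B$, with an explicit $\kappa_N<4/3$ that does not depend on the dimension. One estimator therefore nearly satisfies all designers. The constant $\kappa_N$ is exact for this weight, and its limit $4/3$ cannot be lowered by any choice of linear weights (Theorem~\ref{th:sharp}). Finally, the negative conclusion of \cite{AS24} is shown to be specific to $N=2$ (Theorem~\ref{th:gain}). The logarithmic order of the gain rests on a phenomenon known from semi-definite relaxation \cite{NRT}; the new point is that an actual estimator attains it.

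Section~\ref{sec:problem} states the problem. Section~\ref{sec:analysis} contains the results and their proofs. Section~\ref{sec:example} solves an example with three estimates, and Section~\ref{sec:summary} concludes.

\section{Problem Formulation}
\label{sec:problem}
Section~\ref{ssec:notation} sets up the notation and Section~\ref{ssec:existing} recalls the existing bounds. The admissible correlations are defined in Section~\ref{ssec:model}.

\subsection{Estimates and Ellipsoids}
\label{ssec:notation}
Matrix inequalities are meant in the Loewner sense and $|\cdot|$ is the Euclidean norm. Let $\hat{\mathcal X}_i$, $i=1,\dots,N$, $N\ge2$, be unbiased estimates of $H_i\mathcal X$, where $\mathcal X\in\R^n$. Their mean square error matrices $P_i$ are known and positive definite. The estimates are \emph{full-state} if all $H_i=I$. Put
\begin{equation}
 Y_i=H_i^\T P_i^{-1}H_i,\quad S=\sum_iY_i,\quad Y_w=\sum_iw_iY_i,
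\end{equation}
where $w$ is a probability vector. The matrix $S$ is assumed to be positive definite.

A linear fusion is the estimate $\sum_iW_i\hat{\mathcal X}_i$. Every \emph{weight} $W=[W_1,\dots,W_N]$ is required to satisfy $\sum_iW_iH_i=I$.

The intersection of the individual ellipsoids and its support function are
\begin{equation}
 \K=\{x\mid \max_i x^\T Y_ix\le1\},\quad h(u)=\max_{x\in\K}u^\T x.
\end{equation}
The set $\K$ is compact, convex and symmetric, and has a non-empty interior. A symmetric matrix $B$ is said to \emph{cover} $\K$ if $B\ge xx^\T$ for all $x\in\K$. Equivalently, $u^\T Bu\ge h(u)^2$ for all $u$. Another equivalent condition is that $B$ is positive definite and $x^\T B^{-1}x\le\max_ix^\T Y_ix$ for all $x$.

\subsection{Existing Fusion Rules}
\label{ssec:existing}
For a positive probability vector $w$, CI uses the joint bound $\Pi\ci=\diag(P_i/w_i)$ and obtains the fused bound $Y_w^{-1}$. Zero entries of $w$ are allowed in the fused bound if $Y_w$ is invertible. Each $Y_w^{-1}$ covers $\K$, and standard convex duality gives
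\begin{equation}
 h(v)^2=\inf_{\omega}v^\T Y_\omega^{-1}v, \label{eq:dual}
\end{equation}
where $\omega$ ranges over positive probability vectors.

To verify \eqref{eq:dual}, let $v\ne0$ and let $x$ maximise $v^\T x$ on $\K$. The Karush--Kuhn--Tucker conditions give $v=h(v)Y_wx$ and $x^\T Y_wx=1$ for a probability vector $w$. By the Cauchy--Schwarz inequality, $vv^\T\le h(v)^2Y_w$. The choice $\omega_i=(1-\epsilon)w_i+\epsilon/N$ then yields $v^\T Y_\omega^{-1}v\le h(v)^2/(1-\epsilon)$, q.e.d.

For two full-state estimates with a common noise, the joint bounds of \cite{AS24} are
\begin{equation}
 \begin{bmatrix}P_1&0\\0&P_2\end{bmatrix}
 +\frac12\begin{bmatrix}\mu^{-1}B&B\\B&\mu B\end{bmatrix}, \label{eq:old}
\end{equation}
where $\mu>0$ and $B$ covers $\K$.

\subsection{Considered Family of Correlation}
\label{ssec:model}
The errors are assumed to have the form
\begin{equation}
 \hat{\mathcal X}_i-H_i\mathcal X=H_i\eta_0+\eta_i, \label{eq:model}
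\end{equation}
where $\eta_0,\dots,\eta_N$ are zero-mean and mutually uncorrelated. The covariance $X$ of the common noise $\eta_0$ is unknown. It is \emph{admissible} if
\begin{equation}
 X\ge0,\qquad H_iXH_i^\T\le P_i,\quad i=1,\dots,N.
\end{equation}
The joint matrix $P(X)$ has the diagonal blocks $P_i$ and the off-diagonal blocks $H_iXH_j^\T$. For full-state estimates, this is the family of \cite{AS24}. All theorems below are stated under this assumption.

The fused matrix $P_F(W,X)=WP(X)W^\T$ equals
\begin{equation}
 P_F(W,X)=X+\sum_iW_i(P_i-H_iXH_i^\T)W_i^\T. \label{eq:PF}
\end{equation}
A matrix $\Pi_F$ is a \emph{fused bound} for $W$ if $\Pi_F\ge P_F(W,X)$ for every admissible $X$. Such a bound stays valid if the actual individual matrices are smaller than $P_i$, since both \eqref{eq:PF} and the admissible set then decrease.

\section{Analysis}
\label{sec:analysis}
Joint bounds are constructed in Section~\ref{ssec:upper} and the necessary condition is recalled in Section~\ref{ssec:lower}. Section~\ref{ssec:fusion} proves the main result and Section~\ref{ssec:sharp} its sharpness. Section~\ref{ssec:gain} makes the comparison with CI.

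\subsection{Upper Bounds}
\label{ssec:upper}
The matrix $xx^\T$ is admissible exactly if $x\in\K$. Such matrices serve as examples in \cite{AS24}. In fact, they always include a worst case. For a block vector $a=[a_1^\T,\dots,a_N^\T]^\T$ and $D=\diag(P_i)$, the maximum over admissible $X$ is
\begin{equation}
 \max_Xa^\T P(X)a=a^\T Da+\max_{x\in\K}\big(T^2-|t|^2\big), \label{eq:rank1}
\end{equation}
where $t\in\R^N$ has the entries $t_i=a_i^\T H_ix$ and $T=\sum_it_i$.

To prove this, put $b_i=H_i^\T a_i$ and $u=\sum_ib_i$. Then
\begin{equation}
 a^\T P(X)a=a^\T Da+u^\T Xu-\sum_ib_i^\T Xb_i. \label{eq:quad}
\end{equation}
If $u^\T Xu=0$, take $x=0$. Otherwise take $x=Xu/\sqrt{u^\T Xu}$. In both cases $xx^\T\le X$ and $(u^\T x)^2=u^\T Xu$. Hence $x\in\K$, and replacing $X$ by $xx^\T$ does not decrease \eqref{eq:quad}, q.e.d.

For $\beta\in\R^N$ with $|\beta|<1$, define
\begin{gather}
 c_i=\frac{1-\beta_i}{\sqrt{1-|\beta|^2}},\qquad
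 F=[c_1H_1^\T,\dots,c_NH_N^\T]^\T,\nonumber\\
 \Pi(\beta,B)=D+FBF^\T. \label{eq:family}
\end{gather}

\begin{theorem}
\label{th:family}
(a) If $B$ covers $\K$, then $\Pi(\beta,B)\ge P(X)$ for every admissible $X$.

(b) For every joint CI bound, there are $\beta$ and a positive probability vector $\omega$ with $\Pi(\beta,Y_\omega^{-1})\le\Pi\ci$.

(c) The family is tight: for every $a$,
\begin{equation}
 \max_Xa^\T P(X)a=\inf_{\beta,\omega}a^\T\Pi(\beta,Y_\omega^{-1})a.
\end{equation}
\end{theorem}

Part (a) uses Acz\'el's inequality \cite{Aczel},
\begin{equation}
 (T-\beta^\T t)^2\ge(1-|\beta|^2)(T^2-|t|^2).
\end{equation}
It holds because the difference of the two sides is $(\beta^\T s)^2+(1-|\beta|^2)|s|^2$ with $s=t-T\beta$. For $v=F^\T a$ and $x\in\K$, it gives
\[
 v^\T Bv\ge(v^\T x)^2=\frac{(T-\beta^\T t)^2}{1-|\beta|^2}\ge T^2-|t|^2,
\]
and (a) follows from \eqref{eq:rank1}.

For (b), take $\beta=w$ and $\omega_i=w_i(1-w_i)/(1-|w|^2)$. The matrix $\Delta=\Pi\ci-D$ is positive definite and satisfies $F^\T\Delta^{-1}F=Y_\omega$. Therefore
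\[
 \Pi\ci-\Pi(w,Y_\omega^{-1})=\Delta-F(F^\T\Delta^{-1}F)^{-1}F^\T\ge0.
\]

For (c), take any $r>0$ such that $r^2$ exceeds the maximum on the right of \eqref{eq:rank1}. The image of $\K$ under $x\mapsto(T,t)$ is compact and convex, and contains the origin. It is disjoint from the closed convex set
\[
 \mathcal C=\{(T,t)\in\R\times\R^N\mid T\ge\sqrt{r^2+|t|^2}\}.
\]
By strict separation, there is a functional $\beta_0T-\beta^\T t$ whose maximum on the image is smaller than its infimum on $\mathcal C$. This infimum is then positive, which forces $\beta_0>|\beta|$. Rescale to $\beta_0=1$. Evaluation at the point $r(1,\beta)/\sqrt{1-|\beta|^2}$ of $\mathcal C$ gives
\[
 T-\beta^\T t<r\sqrt{1-|\beta|^2}\quad\text{for all }x\in\K.
\]
Thus $h(v)<r$ for $v=F^\T a$. By \eqref{eq:dual}, $v^\T Y_\omega^{-1}v<r^2$ for some $\omega$. Letting $r^2$ decrease to the maximum and using (a) proves (c), q.e.d.

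For $N=2$, one has $2c_1c_2=1+(1-\beta_1-\beta_2)^2/(1-|\beta|^2)$. In the full-state case, the members with $\beta_1+\beta_2=1$ are exactly \eqref{eq:old}, and every other member is larger than one of these. Part (c) thus proves the tightness that is illustrated in \cite{AS24}. By the duality described there, it also gives a tight family for ICI with $N$ full-state estimates: $c_iH_i$ is replaced by $c_iP_i$ and $Y_\omega$ by $\sum_i\omega_iP_i$.

\subsection{Lower Bound}
\label{ssec:lower}
By \eqref{eq:PF}, $P_F(W,xx^\T)\ge xx^\T$ for $x\in\K$. Hence every weight satisfies
\begin{equation}
 \max_Xu^\T P_F(W,X)u\ge h(u)^2, \label{eq:necessary}
\end{equation}
and every fused bound covers $\K$. This is the necessary condition of \cite{Chen}, \cite{AS24}.

Non-linear rules obey it too. Suppose that an estimator, which may even know $X$, has a mean square error matrix at most $\Pi_F$ for every state and every admissible $X$ when the noises are jointly Gaussian. Then $\Pi_F$ covers $\K$.

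The proof is the usual Bayesian argument. For $x\in\K$, let $\eta_0=\xi x$ and $\mathcal X=sx$, where $\xi\sim\mathcal N(0,1)$ and $s\sim\mathcal N(0,\sigma^2)$ are independent. The estimates are functions of $s+\xi$ and of $\eta_1,\dots,\eta_N$, and the latter are independent of $(s,\xi)$. The conditional variance of $s$ given all these variables is $\sigma^2/(1+\sigma^2)$. Thus $\Pi_F\ge\frac{\sigma^2}{1+\sigma^2}xx^\T$ for every $\sigma$, q.e.d.

\subsection{Linear Fusion}
\label{ssec:fusion}
Consider the weight that is optimal for independent errors,
\begin{equation}
 W_i^\circ=S^{-1}H_i^\T P_i^{-1}.
\end{equation}
Its nominal matrix $S^{-1}$ is in general not a fused bound. The estimate itself, however, nearly attains \eqref{eq:necessary} in all directions.

Let $\nu=\nu_N$ be the unique solution in $(\frac14,\frac12)$ of
\begin{equation}
 \frac{(1-2\nu)^2}{\nu}=\frac{N-1}{N}. \label{eq:nu}
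\end{equation}
This number and the constant $\kappa_N$ are given by
\begin{equation}
 \begin{aligned}
 \nu_N&=\frac{5N-1-\sqrt{(N-1)(9N-1)}}{8N},\\
 \kappa_N&=\frac1{4\nu_N(1-\nu_N)}.
 \end{aligned}
\end{equation}
Since $\nu_N$ decreases to $\frac14$, the constant $\kappa_N$ increases to $\frac43$. The first values are $\kappa_2\approx1.180$ and $\kappa_3\approx1.232$.

\begin{theorem}
\label{th:main}
For every $u\in\R^n$,
\begin{equation}
 h(u)^2\le\max_Xu^\T P_F(W^\circ,X)u\le\kappa_Nh(u)^2. \label{eq:main}
\end{equation}
Consequently, $\kappa_NB$ and $\frac43B$ are fused bounds for $W^\circ$ whenever $B$ covers $\K$.
\end{theorem}

Only the right inequality remains to be proved. By \eqref{eq:rank1}, it suffices to treat $X=xx^\T$ with $x\in\K$. Let $u\ne0$ and put
\[
 z=S^{-1}u,\quad p_j=z^\T Y_jz,\quad t_j=z^\T Y_jx.
\]
Then $p=\sum_jp_j=u^\T z>0$ and $T=\sum_jt_j=u^\T x$. The Cauchy--Schwarz inequality and $x\in\K$ give $t_j^2\le p_j$. The variance to be bounded is
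\begin{equation}
 V=u^\T P_F(W^\circ,xx^\T)u=p+T^2-\sum_jt_j^2. \label{eq:V}
\end{equation}

The idea is to combine $x$ and $z$ into a point of $\K$ that reaches far in the direction $u$. Define
\begin{equation}
 \theta=\frac{N+1}{2N},\quad\alpha=\frac1{2\nu}-\theta>0,\quad y=z+\alpha Tx. \label{eq:y}
\end{equation}
Since $u^\T y=p+\alpha T^2>0$, the number $C=\max_jy^\T Y_jy$ is positive. The point $y/\sqrt C$ belongs to $\K$, so
\begin{equation}
 (p+\alpha T^2)^2\le C\,h(u)^2. \label{eq:witness}
\end{equation}

Let the index $i$ attain $C$ and put $\tau=\sum_{j\ne i}t_j^2$. Then $p_i\le p-\tau$, and therefore
\begin{align}
 V&=p-\tau+T^2-t_i^2, \label{eq:V2}\\
 C&\le p-\tau+2\alpha Tt_i+\alpha^2T^2. \label{eq:C}
\end{align}
The Cauchy--Schwarz inequality also gives
\begin{equation}
 \tau\ge\frac{(T-t_i)^2}{N-1}. \label{eq:tau}
\end{equation}
The parameters have been chosen to satisfy the identity
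\begin{multline}
 \alpha T^2+\frac{(T-t_i)^2}{N-1}-(1-\nu)(T^2-t_i^2)\\
 -\nu(2\alpha Tt_i+\alpha^2T^2)=\Big(\frac N{N-1}-\nu\Big)(t_i-\theta T)^2. \label{eq:square}
\end{multline}
Indeed, on both sides the coefficient of $t_i^2$ is $\frac N{N-1}-\nu$ and that of $Tt_i$ is $2\nu\theta-\frac{N+1}{N-1}$. At $(T,t_i)=(1,\theta)$, the left side equals $\frac{(1-2\nu)^2}{4\nu}-\frac{N-1}{4N}$, which is zero by \eqref{eq:nu}. Hence the coefficients of $T^2$ agree as well.

The right side of \eqref{eq:square} is non-negative. Together with \eqref{eq:V2}--\eqref{eq:tau}, this yields
\[
 0\le(1-\nu)V+\nu C\le p+\alpha T^2.
\]
By the inequality of arithmetic and geometric means and \eqref{eq:witness},
\[
 4\nu(1-\nu)VC\le(p+\alpha T^2)^2\le C\,h(u)^2.
\]
Division by $C$ gives $V\le\kappa_Nh(u)^2$, q.e.d.

Geometrically, the union of the admissible fused ellipsoids of $W^\circ$ lies between $\K$ and $\frac2{\sqrt3}\K$. Moreover, if any rule from Section~\ref{ssec:lower} guarantees $\Pi_F$, then $W^\circ$ guarantees $\kappa_N\Pi_F$. The same estimate is thus within the factor $\kappa_N$ of the best bound for the trace, for the largest eigenvalue, and for every other monotone criterion that is homogeneous of degree one.

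The weight needs no optimisation, and a guarantee in one direction needs only the convex programme for $h(u)$. The search for the best covering matrix $B$ is a separate geometric problem, which is not addressed here.

\subsection{Sharpness}
\label{ssec:sharp}
The constant can be improved neither by a finer analysis of $W^\circ$ nor, uniformly in $N$, by other weights.

\begin{theorem}
\label{th:sharp}
(a) For every $N\ge2$ and $\kappa<\kappa_N$, there are $N$ full-state estimates in dimension two such that $\kappa P_1$ is not a fused bound for $W^\circ$, although $P_1$ is a fused bound for $[I,0,\dots,0]$.

(b) For every $\kappa<\frac43$, there are full-state estimates, with $N$ and $n$ depending on $\kappa$, and a matrix $B$ covering $\K$, such that $\kappa B$ is not a fused bound for any weight.
\end{theorem}

For (a), take $\theta$ from \eqref{eq:y} and $r=(1-2\nu)/(4\nu)$. For $j\ge2$, let
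\[
 Y_1=\begin{bmatrix}1&\theta\\\theta&\theta^2+r\end{bmatrix},\quad
 Y_j=\begin{bmatrix}1&\frac1{2N}\\[2pt]\frac1{2N}&\frac1{4N^2}+\epsilon\end{bmatrix}.
\]
These matrices are positive definite for $\epsilon>0$, and $x=[1,0]^\T$ belongs to $\K$. Choose $z=[0,1]^\T$ and $u=Sz$. In the limit $\epsilon\to0$, one has $u=[1,p]^\T$ with $p-\theta=r-\frac{N-1}{4N}=2\nu r$. Formula \eqref{eq:V} and a direct inversion then give
\begin{align*}
 V&=1+r=\frac{1+2\nu}{4\nu},\\
 u^\T P_1u&=1+\frac{(p-\theta)^2}{r}=(1-\nu)(1+2\nu).
\end{align*}
The ratio of these limits is $\kappa_N$, q.e.d.

The proof of (b) uses two sets of directions. A good weight would have to treat them with opposite signs, but a linear map has the same average on both. The construction was inspired by the almost linear maps that are far from all linear ones in \cite{KP}. Partial estimates are used first.

Write $x=(x_0,y,z)\in\R\times\R^d\times\R^d$. Take $N=1+2^d+d$ estimates, all with $P_i=I$. The first one has $H_1x=(x_0,z)$. The others are scalar, and their $H_ix$ are
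\begin{align*}
 &\tfrac12\sigma^\T(y+z),&&\sigma\in\{-1,1\}^d,\\
 &\tfrac{\sqrt d}2(y_j-z_j),&&j=1,\dots,d.
\end{align*}
The set $\K$ is described by
\[
 x_0^2+|z|^2\le1,\quad\|y+z\|_1\le2,\quad\|y-z\|_\infty\le2/\sqrt d.
\]
On this set, $|y|^2-|z|^2=(y+z)^\T(y-z)\le4/\sqrt d$. Hence $x_0^2+|y|^2+|z|^2/\sqrt d\le1+5/\sqrt d$, and $\K$ is covered by
\begin{equation}
 B=(1+5/\sqrt d)\diag(1,I,\sqrt d\,I).
\end{equation}

Draw a uniform sign $s\in\{-1,1\}$ and then a unit vector $f\in\R^d$. For $s=1$, let $f$ be uniform on the $2d$ signed coordinate vectors. For $s=-1$, let it be uniform on $\{-1,1\}^d/\sqrt d$. In both cases,
\begin{equation}
 \E[f\mid s]=0,\qquad\E[ff^\T\mid s]=I/d. \label{eq:iso}
\end{equation}
Put
\[
 x=\tfrac1{\sqrt3}(1,\sqrt2f,\sqrt2sf),\qquad u=\tfrac1{\sqrt3}(\sqrt2,f,0).
\]
For every outcome, $x\in\K$, $(u^\T x)^2=\frac89$ and $u^\T Bu=1+5/\sqrt d$.

Let $W$ be any weight. Only $H_1$ involves $x_0$, so the equation $\sum_iH_i^\T W_i^\T u=u$ forces
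\[
 W_1^\T u=(\sqrt{2/3},\,g),\qquad g=g_0+Af,
\]
with a fixed vector $g_0$ and a fixed matrix $A$. By \eqref{eq:iso}, $\E[g^\T f\mid s]=\tr(A)/d$ for both signs. Thus $\E[s\,g^\T f]=0$, and some outcome satisfies $s\,g^\T f\le0$. Fix this outcome.

The unit vector $q=(\sqrt2,-sf)/\sqrt3$ is orthogonal to the unit vector $H_1x$, so $I-H_1xx^\T H_1^\T\ge qq^\T$. Dropping the positive semi-definite terms with $i\ge2$ from \eqref{eq:PF} gives
\begin{equation}
 u^\T P_F(W,xx^\T)u\ge\frac89+\Big(\frac23-\frac{s\,g^\T f}{\sqrt3}\Big)^2\ge\frac43.
\end{equation}
Choose $d$ with $\kappa(1+5/\sqrt d)<\frac43$. Then no weight satisfies $\kappa B\ge P_F(W,xx^\T)$ for all $x\in\K$.

It remains to pass to full-state estimates. Give them the matrices $P_i^\epsilon=(H_i^\T H_i+\epsilon I)^{-1}$. Their intersection $\K^\epsilon$ lies in $\K$, so $B$ covers it. Suppose that $\kappa B$ is a fused bound for weights $W^\epsilon$ along a sequence $\epsilon\to0$. With $G_i=W_i^\epsilon P_i^\epsilon$, the choice $X=0$ gives
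\[
 \sum_iG_i(H_i^\T H_i+\epsilon I)G_i^\T\le\kappa B.
\]
Hence $G_iH_i^\T$ and $\sqrt\epsilon\,G_i$ are bounded. Along a subsequence, $G_iH_i^\T$ converges to some $W_i$, and $W_i^\epsilon=G_iH_i^\T H_i+\epsilon G_i$ converges to $W_iH_i$. In particular, $\sum_iW_iH_i=I$. For $x\in\K$, the vector $x_\epsilon=x/\sqrt{1+\epsilon|x|^2}$ belongs to $\K^\epsilon$, and \eqref{eq:PF} implies
\[
 \kappa B\ge x_\epsilon x_\epsilon^\T+\sum_i\big(G_iH_i^\T H_iG_i^\T-W_i^\epsilon x_\epsilon(W_i^\epsilon x_\epsilon)^\T\big).
\]
The right side converges to $P_F(W,xx^\T)$ of the partial estimates, which is a contradiction. Thus (b) holds for all sufficiently small $\epsilon$, q.e.d.

\subsection{Comparison with Covariance Intersection}
\label{ssec:gain}
Define the \emph{gain} of a fused bound $\Pi_F$ as the least $\gamma$ such that $Y_w^{-1}\le\gamma\Pi_F$ for some CI bound. Let $\Gamma_N$ be the supremum of the gain over all dimensions, all sets of $N$ estimates, all weights and all their fused bounds. The negative conclusion of \cite{AS24} corresponds to $\Gamma_2=1$.

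\begin{theorem}
\label{th:gain}
The suprema satisfy $\Gamma_2=1$, $\Gamma_3=\frac32$ and
\begin{equation}
 \tfrac16\lfloor\log_5N\rfloor\le\Gamma_N\le2\ln(2N^2).
\end{equation}
The same holds if only full-state estimates are allowed. For each $N\ge5$, there are full-state estimates for which $W^\circ$ has a fused bound with the following property: the bound of any linear fusion that is valid for arbitrary correlations has a trace at least $\frac16\lfloor\log_5N\rfloor$ times as large.
\end{theorem}

The upper estimates use standard tools. Since $\Pi_F$ covers $\K$, the matrix $A=\Pi_F^{-1}$ satisfies $x^\T Ax\le\max_ix^\T Y_ix$. Semi-definite duality, with both programmes strictly feasible, gives
\begin{align*}
 \gamma&=\min\Big\{\sum_i\lambda_i\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_iY_i\ge A\Big\}\\
 &=\max\{\tr(AZ)\mid Z\ge0,\ \tr(Y_iZ)\le1\ \forall i\}.
\end{align*}
By \cite{NRT}, for positive semi-definite $Y_i$ with a positive definite sum, this maximum is at most $2\ln(2N^2)\max_{x\in\K}x^\T Ax$. This proves the general upper estimate.

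By \cite{Pataki}, a compact programme of this form with $N$ linear constraints has an optimal $Z$ whose rank $k$ satisfies $k(k+1)/2\le N$. For $N=2$, this means $Z=xx^\T$ with $x\in\K$, so $\gamma\le1$. Equality occurs for full-state estimates with $P_1=P_2=\Pi_F$.

For $N=3$, write $Z=LL^\T$, where $L$ has two columns. Put $x=\sqrt2L[\cos\varphi,\sin\varphi]^\T$ and $e=[\cos2\varphi,\sin2\varphi]^\T$. There are fixed $\ell,\ell_i\in\R^2$ such that
\[
 x^\T Ax=\gamma+\ell^\T e,\qquad x^\T Y_ix=\tr(Y_iZ)+\ell_i^\T e.
\]
Since $Y_i\ge0$, one has $|\ell_i|\le\tr(Y_iZ)\le1$. Moreover, $\ell^\T e+\gamma-1\le\max_i\ell_i^\T e$ for all unit $e$. If $\gamma>1$, the triangle with the vertices $\ell_i$ therefore contains a disc of radius $\gamma-1$. This triangle can be enlarged to one inscribed in the unit circle, whose inradius is at most $\frac12$ by Euler's inequality. Hence $\gamma\le\frac32$. Full-state estimates that approach this value are given in Section~\ref{sec:example}.

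For the lower estimate, let $n=\lfloor\log_5N\rfloor\ge1$. By comparison of volumes, a maximal $\frac12$-separated subset of the unit sphere in $\R^n$ has at most $5^n$ points. List them as $v_1,\dots,v_N$, with repetitions if needed, and take full-state estimates with $Y_i=v_iv_i^\T+I/n$. Every unit vector has an inner product of at least $\frac78$ with some $v_i$. Hence $\frac{64}{49}I$ covers $\K$, and $\frac74I$ is a fused bound for $W^\circ$ by Theorem~\ref{th:main}.

Now let $\bar\Pi$ bound the fused matrix of a weight $W$ for arbitrary correlations. Stack any vectors with $\xi_i\xi_i^\T\le P_i$ into $\xi$. Then $\xi\xi^\T+\diag(P_i-\xi_i\xi_i^\T)$ is a possible joint matrix, which gives the Minkowski sum condition of \cite{AS18},
\begin{equation}
 \sqrt{u^\T\bar\Pi u}\ge\sum_iu^\T W_i\xi_i. \label{eq:mink}
\end{equation}
The maximum of the right side is $\sum_i|A_iu|$ with $A_i=P_i^{1/2}W_i^\T$. For a standard Gaussian $u$, the singular value decomposition and concavity of the square root give $\E|A_iu|\ge\sqrt{2/\pi}\,\|A_i\|_{\mathrm F}$, where the norm is the Frobenius one. Since $\tr Y_i=2$,
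\[
 n=\sum_i\tr(A_i^\T Y_i^{1/2})\le\sqrt2\sum_i\|A_i\|_{\mathrm F}.
\]
Thus $\tr\bar\Pi\ge\big(\E\sqrt{u^\T\bar\Pi u}\big)^2\ge n^2/\pi$. The ratio to $\tr(\frac74I)$ is at least $4n/(7\pi)>n/6$. This applies in particular to all CI bounds, q.e.d.

\section{Illustration}
\label{sec:example}
Section~\ref{ssec:three} evaluates the fusion of three estimates in the plane. Section~\ref{ssec:compare} compares the resulting bounds.

\subsection{Three Estimates}
\label{ssec:three}
Let $v_1=[1,0]^\T$ and $v_{2,3}=[-\frac12,\pm\frac{\sqrt3}2]^\T$. For $0<\rho<1$, consider full-state estimates with
\begin{equation}
 P_i^{-1}=I+\rho R_i,\qquad R_i=2v_iv_i^\T-I. \label{eq:example}
\end{equation}
The reflections $R_i$ satisfy $R_i^2=I$, $\sum_iR_i=0$ and $\sum_iR_ixx^\T R_i=\frac32|x|^2I$. The minimum of $\max_ix^\T R_ix$ over unit vectors is $\frac12$, so
\begin{equation}
 \max_{x\in\K}|x|^2=\frac2{2+\rho}. \label{eq:radius}
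\end{equation}

For the weights $W_i=(I+qR_i)/3$ with a real parameter $q$, formula \eqref{eq:PF} becomes
\[
 P_F(W,xx^\T)=\Big(\frac13+\frac{(q-\rho)^2}{3(1-\rho^2)}-\frac{q^2|x|^2}6\Big)I+\frac23xx^\T.
\]
By \eqref{eq:rank1} and \eqref{eq:radius}, the least fused bound proportional to $I$ is $b(q)I$, where
\begin{equation}
 b(q)=\frac13\Big(1+\frac{(q-\rho)^2}{1-\rho^2}+\frac{\max\{4-q^2,0\}}{2+\rho}\Big). \label{eq:bq}
\end{equation}

The weight $W^\circ$ corresponds to $q=\rho$ and has the bound $(1-\rho/3)I$. On the other hand, $\tr Y_w=2$ for all $w$, so every CI bound has a trace of at least $2$. The gain is therefore at least $3/(3-\rho)$. This tends to $\frac32$ as $\rho\to1$, which completes the proof of Theorem~\ref{th:gain}.

\subsection{Comparison of Bounds}
\label{ssec:compare}
The trace-optimal linear fusion can also be found. The pairs $(W,\Pi_F)$ of a weight and its fused bound form a convex set, which is invariant under the six symmetries of the triangle $v_1v_2v_3$. Averaging over the symmetries preserves $\tr\Pi_F$. It makes $\Pi_F$ proportional to $I$ and gives the weight the form $(I+qR_i)/3$. It thus suffices to minimise \eqref{eq:bq}. The minimiser is $q=\rho(2+\rho)/(1+\rho+\rho^2)$, and the minimum is
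\begin{equation}
 \frac2{2+\rho}+\frac{\rho(1-\rho)}{3(2+\rho)(1+\rho+\rho^2)}.
\end{equation}
This exceeds \eqref{eq:radius}. For linear fusion, some inflation of the covering matrix is therefore needed already for $N=3$.

To see that the improvement is due to the common noise assumption, apply \eqref{eq:mink} again. Put $m=(2+\rho)\sqrt{1+\rho}$ and
\[
 \xi_{11}=\frac1m\begin{bmatrix}2+\rho\\0\end{bmatrix},\quad
 \xi_{12},\xi_{13}=\frac1m\begin{bmatrix}-1-2\rho\\\pm\sqrt3(1+\rho)\end{bmatrix}.
\]
Rotations by $120^\circ$, with cyclic shifts of both indices, define the other $\xi_{ij}$. These vectors satisfy $\xi_{ij}^\T P_i^{-1}\xi_{ij}=1$ and $\sum_j\xi_{ij}v_j^\T=3(1+\rho)I/m$. Summing \eqref{eq:mink} over $u=v_j$ gives $\sum_j(v_j^\T\bar\Pi v_j)^{1/2}\ge6(1+\rho)/m$. Since $\sum_jv_jv_j^\T=\frac32I$, every linear fusion that is valid for arbitrary correlations has
\begin{equation}
 \tfrac12\tr\bar\Pi\ge\frac{4(1+\rho)}{(2+\rho)^2}>1-\frac\rho3. \label{eq:noknow}
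\end{equation}
Table~\ref{tab:values} collects the values.

\begin{table}[t]
\caption{Half of the trace of the bound for example \eqref{eq:example}}
\label{tab:values}
\centering
\begin{tabular}{lccc}
\hline
 & $\rho=0.5$ & $\rho=0.8$ & $\rho\to1$\\
\hline
Best CI bound & 1.000 & 1.000 & 1.000\\
No knowledge, lower limit \eqref{eq:noknow} & 0.960 & 0.918 & 0.889\\
Common noise, weight $W^\circ$ & 0.833 & 0.733 & 0.667\\
Common noise, best weight & 0.819 & 0.722 & 0.667\\
Necessary condition & 0.800 & 0.714 & 0.667\\
\hline
\end{tabular}
\end{table}

\section{Summary}
\label{sec:summary}
Fusion of multiple estimates with one unknown common noise and uncorrelated individual noises has been analysed, and a tight family of joint bounds has been obtained. The intersection of the individual ellipsoids determines the attainable fused bounds up to the factor $4/3$, and the weight for independent errors suffices. The factor is sharp for linear fusion when the number of estimates and the dimension are unrestricted. From three estimates on, the assumption can improve the best single bound of CI, by a factor that can grow logarithmically with $N$. The best factor over all weights for a fixed $N\ge3$, and the best factor for non-linear rules, have not been determined.

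\end{document}
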